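# A memory threshold for online clustering of unordered time series

Claude

*Autonomous unpublished manuscript*

## Abstract

Khaleghi, Ryabko, Mary and Preux showed that a growing collection of stationary ergodic time series can be clustered consistently when the number $\kappa$ of distributions is known. Their algorithm uses the order in which the sequences arrived, and they assert without proof that batch algorithms fail. We prove this for algorithms that cannot see the order, and determine how much memory can replace it.

At each step the algorithm reads all $N$ current sequences, filed under fixed random keys, and passes $b(N)$ bits to the next step. Suppose that $b$ is non-decreasing and $\sum_N b(N)/N^2<\infty$. Then for $\kappa\ge2$ no algorithm is weakly consistent, even for independent binary sequences of a common length, however slowly their number grows. If the series diverges, a strongly consistent algorithm exists, provided that $b(N)/N^\gamma$ is eventually non-decreasing for some $\gamma>0$ and that $N$ at most doubles at each step. Under this growth condition, $N/\log N$ bits suffice and $N/\log^{1+\varepsilon}N$ bits do not.

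**Keywords:** Clustering, Time Series, Ergodicity, Memory, Lower Bounds

## 1. Introduction

When the objects to be clustered are time series, there is an unambiguous right answer: two sequences belong together when they have the same distribution. Khaleghi et al. (2016) showed that this answer can be found in the limit if the distributions are stationary ergodic and their number is known. This remains true online, when new sequences never stop arriving.

Their online algorithm keeps no state. At each step it starts afresh from the list of current samples, giving more weight to those near the top of the list. What separates it from a batch method is that the list is sorted by time of arrival. The authors argue that every batch algorithm must fail, because it will be misled by new sequences that are still too short.

This leaves open whether the order is needed, particularly when no sequence is short. It also leaves open whether a small summary of the past could take its place, such as pointers to the previous centres or to a sublinear reference sample. We show that the summary must contain almost one bit per sequence.

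### 1.1 Problem setup

We keep the probabilistic model and the notion of consistency of Khaleghi et al. (2016), and change only the presentation of the data. Each sequence receives a permanent random key. At every step the algorithm sees the unordered set of pairs (key, current sample), as in a database without timestamps.

The algorithm may read all of this data and compute without restriction. When $N$ sequences are present, it may retain only $b(N)$ bits for the next step. Batch algorithms are the case $b=0$.

### 1.2 Results

The threshold is the convergence of

$$\sum_{N\ge1}\frac{b(N)}{N^2}. \tag{1}$$

Suppose that $b$ is non-decreasing, (1) converges and $\kappa\ge2$. Theorem 5 shows that every algorithm, on some instance, misclusters a fixed finite set of sequences with probability almost $1/2$ at infinitely many steps. This holds on every schedule in which the current samples have a common length. The sequences are independent and binary, and every cluster is infinite. Thus the failure requires neither short samples nor dependence between samples.

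Conversely, suppose that (1) diverges and $b(N)/N^\gamma$ is eventually non-decreasing for some $\gamma>0$. Theorem 8 gives an algorithm that is strongly consistent whenever the number of sequences at most doubles at each step. The lengths and the dependence between sequences are arbitrary.

The lower bound rests on an inequality that does not involve time series (Theorem 4). An observer receives i.i.d. items one at a time, can always inspect the *set* received so far, and has $B(s)$ further bits after $s$ items. At the end it gives each item a score in $[0,1]$. In expectation, the average score of the first $m$ items differs from the overall average by at most a constant times

$$\Big(\sum_{s\ge m}B(s)/s^2\Big)^{1/2},$$

regardless of the length of the stream.

### 1.3 Methodology and algorithms

Knowing $\kappa$ helps because $\kappa$ well-separated sequences certify that there are no further clusters. However, an ergodic process can imitate another one for a long time, with a probability that decays arbitrarily slowly. A rare cluster is then surrounded by imitations. Its true members stand out only because they are old, whereas each imitation is eventually exposed. An algorithm that forgets age cannot tell whether the rare cluster exists, and so cannot tell how many clusters the other sequences form.

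A standard selection-bias estimate bounds the advantage gained during the $j$-th doubling of the population by a constant times $\sqrt{\beta_j}$, where $\beta_j$ is the number of bits per sequence. Adding these bounds would place the threshold near $N/\log^2N$. The main step is to replace $\sum_j\sqrt{\beta_j}$ by $(\sum_j\beta_j)^{1/2}$, using a reshuffling argument and a martingale energy bound.

The matching algorithm marks a small arc of the key space at each doubling, and follows the sequences in that arc from then on. The arcs sweep the key space infinitely often when (1) diverges.

### 1.4 Related Work

The framework is due to Ryabko (2010a) in the offline setting and to Khaleghi et al. (2012, 2016) online; see also Ryabko (2019). Peng et al. (2019) adapt the online algorithm to covariance structures, again with weights based on arrival order. We know of no earlier lower bound on the order information that such algorithms need.

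Ryabko (2010b) proved that equality of two ergodic distributions cannot be tested consistently, which rules out clustering with unknown $\kappa$. The last step of our lower bound is a Baire category form of his idea that one ergodic process can imitate a mixture of two. His theorem does not apply directly, since $\kappa$ is known here.

Ackerman and Dasgupta (2014) prove memory lower bounds for incremental clustering in metric spaces. Their algorithms cannot revisit past points, while ours can reread all the data. Lemma 1 below is a standard finite-class estimate, of the kind used to control selection bias by Russo and Zou (2016).

Our algorithm takes farthest-point initialization and the weighted minimum-distance score from Khaleghi et al. (2016). Representing sets by truncated hash values goes back to Carter et al. (1978), and Pagh et al. (2013) treat growing sets.

### 1.5 Organization

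Section 2 collects the tools and Section 3 defines the protocol. Section 4 contains the forgetting inequality, the lower bound and the algorithm. Section 5 counts the algorithm's resources, and Section 6 discusses the assumptions.

## 2. Preliminaries

Let $d$ be the distributional distance between laws of real-valued processes, and let $\hat d$ be its untruncated empirical version (Khaleghi et al., 2016, Section 2). We use the following known facts.

**(F1)** The function $d$ is a metric, $0\le\hat d\le2$, and $\hat d$ satisfies the triangle inequality. Let $\mathbf x,\mathbf y$ be initial segments of processes with stationary ergodic laws $\rho,\rho'$ and any joint law. As their lengths grow, $\hat d(\mathbf x,\mathbf y)\to d(\rho,\rho')$ and $\hat d(\mathbf x,\rho)\to0$ almost surely (Khaleghi et al., 2016).

**(F2)** The stationary binary laws form a compact convex metrizable set $\mathcal S$ under convergence of finite-dimensional distributions. The ergodic laws form a dense $G_\delta$ in $\mathcal S$ (Parthasarathy, 1961).

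**(F3)** A stationary coding of an i.i.d. process is mixing. A mixing process and an independent ergodic process are jointly ergodic (Petersen, 1983, Chapter 2).

**(F4)** The expectation of a continuous convex function of a sample sum is no larger for sampling without replacement than for sampling with replacement (Hoeffding, 1963, Theorem 4).

Write $\langle f\rangle_A$ for the average of $f$ over a finite set $A$. The letter $C$ denotes absolute constants.

**Lemma 1 (Selection bias)** *Let $A$ be a uniformly random subset, of fixed size at least $|S|/8$, of a finite set $S$. Let $f$ be a random member of a fixed family of at most $4^B$ functions $S\to[-1,1]$, depending on $A$ in any way. Put $\beta=B/|S|$. For $0<\lambda\le1$,*

$$\big|\mathbb E\langle f\rangle_A-\mathbb E\langle f\rangle_S\big|\le\lambda\,\mathbb E\langle f^2\rangle_S+12\beta/\lambda. \tag{2}$$

*If the functions are non-negative, then also*

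$$\mathbb E\langle f\rangle_S\le2\,\mathbb E\langle f\rangle_A+48\beta. \tag{3}$$

**Proof** We have $e^x\le1+x+x^2$ on $[-1,1]$. By (F4), each fixed member $h$ of the family therefore satisfies

$$\mathbb E\exp\Big(|A|\big[\pm\lambda(\langle h\rangle_A-\langle h\rangle_S)-\lambda^2\langle h^2\rangle_S\big]\Big)\le1.$$

Summing over the family shows that the same expectation with $f$ in place of $h$ is at most $4^B$. Jensen's inequality gives (2), since $B\ln4/|A|\le12\beta$. For (3), take $\lambda=1/2$ and use $f^2\le f$. ■

## 3. Clustering protocol

An *instance* is the law of an infinite array with rows $X^i=(X^i_1,X^i_2,\dots)$, $i\in\mathbb N$. Each row is stationary ergodic, and exactly $\kappa$ distinct row laws occur. The *ground truth* groups rows with equal laws.

A *schedule* consists of deterministic non-decreasing functions $N(t)\to\infty$ and $n_i(t)\to\infty$. It has *common lengths* if $n_i(t)=n(t)$ for all $i\le N(t)$.

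The keys $\xi_1,\xi_2,\dots$ are i.i.d. uniform on $[0,1)$ and independent of the array. The *snapshot* at time $t$ is the unordered set

$$D_t=\big\{(\xi_i,X^i_{1..n_i(t)}):i\le N(t)\big\}.$$

**Definition 2 (Algorithm with memory $b$)** *Let $b:\mathbb N\to[0,\infty)$. An algorithm with memory $b$ is a sequence of measurable maps*

$$(M_t,\Pi_t)=F_t(M_{t-1},D_t,\omega).$$

*Here $M_0=1$, the state $M_t$ is a positive integer not exceeding $2^{b(N(t))}$, and $\Pi_t$ is a partition of the current keys. The seed $\omega$ is independent of the keys and the array.*

The maps may depend on $\kappa$. In the lower bound they may also depend on the schedule, and $\Pi_t$ may have any number of blocks.

**Definition 3 (Consistency)** *Let $\mathrm{Err}_t(N)$ be the event that $\Pi_t$ disagrees with the ground truth on rows $1,\dots,N$. An algorithm is weakly consistent on a schedule if $P(\mathrm{Err}_t(N))\to0$ for every instance and every $N$. It is strongly consistent if, for every instance and every $N$, almost surely only finitely many of these events occur.*

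## 4. Main Theoretical Results

### 4.1 Forgetting the order of arrival

Let $u_1,\dots,u_T$ be i.i.d. with an atomless law on a standard Borel space, and put $S_s=\{u_1,\dots,u_s\}$. Consider an observer whose state starts at a constant and evolves by measurable rules

$$L_s=\Phi_s(L_{s-1},S_{s-1},u_s).$$

Suppose that $L_s$ ranges over a fixed set of at most $2^{B(s)}$ values, where $B\ge1$ is non-decreasing on $\mathbb N$.

**Theorem 4 (Forgetting inequality)** *There is an absolute constant $C_0$ such that, for every measurable score $g=g(L_T,S_T,\cdot):S_T\to[0,1]$ and every $1\le m\le T$,*

$$\big|\mathbb E\langle g\rangle_{S_m}-\mathbb E\langle g\rangle_{S_T}\big|\le C_0\sqrt\sigma,\qquad \sigma:=\sum_{s\ge m}\frac{B(s)}{s^2}.$$

The idea is as follows. To favour one cohort over the next, the expected scores must react to the order in which these two cohorts arrived. With little memory, such a reaction also disturbs the scores of older items. Those scores are bounded martingales, which limits the total disturbance.

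**Proof** We may assume $\sigma\le1$. For $s\ge m$, monotonicity gives

$$B(s)/s\le2\sum_{r=s}^{2s-1}B(r)/r^2. \tag{4}$$

If $T<2m$, condition on $S_T$ and apply (2) with $A=S_m$ and $\lambda=\sqrt\sigma$.

Otherwise choose $J\ge1$ with $2^Jm\le T<2^{J+1}m$. Put $s_j=2^jm$ for $j<J$, and $s_J=T$. Define

$$U_j=S_{s_j},\qquad A_j=U_j\setminus U_{j-1},\qquad \beta_j=B(s_j)/s_j.$$

By (4), $\sum_j\beta_j\le2\sigma$.

For $u\in U_j$, let $g_j(u)$ be the expected final score of $u$ given $u_1,\dots,u_{s_j}$. It is computed by continuing from $(L_{s_j},U_j)$ with fresh items. Hence, given $U_j$, the function $g_j$ belongs to a fixed family of at most $2^{B(s_j)}$ functions. For each $i\le s_j$, the sequence $(g_k(u_i))_{k\ge j}$ is a martingale, and $g_J=g$. Set

$$e_j=\mathbb E\langle(g_{j+1}-g_j)^2\rangle_{U_j},\qquad 0\le j<J.$$

*Step 1: the latest cohort detects the increments.* Let $1\le j<J$. Condition on $U_j$ and on the sequence of items after time $s_j$. The function $(g_{j+1}-g_j)^2$ on $U_j$ is then determined by $L_{s_j}$, and $A_j$ is a uniform half of $U_j$. By (3),

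$$e_j\le2\,\mathbb E\langle(g_{j+1}-g_j)^2\rangle_{A_j}+48\beta_j. \tag{5}$$

*Step 2: comparing consecutive cohorts.* Let $\varphi(x)$ be either $x$ or $x^2$. We claim that, for $1\le j<J$ and $0<\lambda\le1$,

$$\big|\mathbb E\langle\varphi(g_{j+1})\rangle_{A_j}-\mathbb E\langle\varphi(g_{j+1})\rangle_{A_{j+1}}\big|\le128\lambda(e_{j-1}+e_j)+C\beta_{j+1}/\lambda. \tag{6}$$

Apply an independent uniform permutation to the items in positions $s_{j-1}+1,\dots,s_{j+1}$. Let $g'$ be the function $g_{j+1}$ computed from the permuted stream. This stream has the same law as the original, the same first $s_{j-1}$ terms, and the same set $U_{j+1}$.

Given the permuted stream, each of the original cohorts $A_j,A_{j+1}$ is a uniform subset of $U_{j+1}\setminus U_{j-1}$. So $\varphi(g')$ has the same expected average on both. It therefore suffices to compare their averages of

$$f=\varphi(g_{j+1})-\varphi(g').$$

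Put $h=(g_{j+1}-g')^2$, so that $f^2\le4h$. Compare both $g_{j+1}$ and $g'$ with $g_{j-1}$. Orthogonality of martingale increments and $|U_j|=2|U_{j-1}|$ give

$$\mathbb E\langle h\rangle_{U_{j-1}}\le4\,\mathbb E\langle(g_{j+1}-g_{j-1})^2\rangle_{U_{j-1}}\le4(e_{j-1}+2e_j).$$

Now condition only on $U_{j+1}$. Each of $f,h$ is determined by a pair of states, so it ranges over at most $4^{B(s_{j+1})}$ functions. Each of $U_{j-1},A_j,A_{j+1}$ is a uniform subset of $U_{j+1}$ of relative size at least $1/8$. By (3),

$$\mathbb E\langle h\rangle_{U_{j+1}}\le16(e_{j-1}+e_j)+48\beta_{j+1}.$$

Applying (2) to $f$, once with $A_j$ and once with $A_{j+1}$, proves (6).

*Step 3: the total energy is bounded.* Let $v_j=\mathbb E\langle g_j^2\rangle_{A_j}\in[0,1]$. By the martingale property,

$$\mathbb E\langle(g_{j+1}-g_j)^2\rangle_{A_j}=\mathbb E\langle g_{j+1}^2\rangle_{A_j}-v_j.$$

Combine this with (5), and with (6) for $\varphi(x)=x^2$ and $\lambda=2^{-10}$. For $1\le j<J$ we obtain

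$$e_j\le2(v_{j+1}-v_j)+\tfrac14(e_{j-1}+e_j)+C(\beta_j+\beta_{j+1}).$$

Since $e_0\le1$, summation gives $\sum_je_j\le3+\frac12\sum_je_j+C\sigma$. Hence $\sum_je_j\le C$.

*Step 4: conclusion.* Let $a_j=\mathbb E\langle g\rangle_{A_j}$, which equals $\mathbb E\langle g_k\rangle_{A_j}$ for every $k\ge j$. Summing (6) with $\varphi(x)=x$ and $\lambda=\sqrt\sigma$ gives $|a_1-a_J|\le C\sqrt\sigma$.

For the two ends, use (2) with the same $\lambda$. Both $a_1$ and $\mathbb E\langle g\rangle_{U_0}=\mathbb E\langle g_1\rangle_{U_0}$ are within $C\sqrt\sigma$ of $\mathbb E\langle g_1\rangle_{U_1}$. Likewise $a_J$ is within $C\sqrt\sigma$ of $\mathbb E\langle g\rangle_{U_J}$. ■

### 4.2 The lower bound

**Theorem 5** *Let $\kappa\ge2$, and let $b$ be non-decreasing with $\sum_Nb(N)/N^2<\infty$. Fix a schedule with common lengths, an algorithm with memory $b$, and $\eta\in(0,1/2)$. There are an integer $N$ and an instance with independent binary rows, in which all $\kappa$ clusters are infinite, such that*

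$$\limsup_{t\to\infty}P(\mathrm{Err}_t(N))\ge\tfrac12-\eta.$$

*In particular, no batch algorithm ($b=0$) is weakly consistent on such a schedule.*

The rare cluster will consist of all-zero rows. We first construct the laws that hide it. Put

$$\psi(x)=C_0\Big(\sum_{s\ge x}\frac{b(2s)+1}{s^2}\Big)^{1/2},$$

which tends to $0$. Choose times $t_1<t_2<\cdots$ such that $N_k:=N(t_k)$ and $\ell_k:=n(t_k)\ge1$ satisfy

$$N_{k+1}\ge2N_k,\qquad N_k\ge32^k,\qquad \psi(N_k/2)\le8^{-k}. \tag{7}$$

**The mask.** Independently for every $k$ and every site of $\mathbb Z$, place a mark of type $k$ with probability $r_k=2^{-k}/(4\ell_k)$. Set $V_s=0$ if, for some $k$, a mark of type $k$ lies in $(s-2\ell_k,s]$. Otherwise set $V_s=1$.

The process $V$ is mixing by (F3), and $P(V_1=0)\le\sum_k2\ell_kr_k=1/2$. A mark of type $k$ in $(-\ell_k,0]$ forces $V_1=\dots=V_{\ell_k}=0$. Such a mark exists with probability $1-(1-r_k)^{\ell_k}\ge2^{-k-3}$.

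For $\nu\in\mathcal S$, let $\rho_\nu$ be the law of $(V_sY_s)_{s\ge1}$, where $Y\sim\nu$ is independent of $V$. The map $\nu\mapsto\rho_\nu$ is affine and continuous. It preserves ergodicity by (F3), and multiplies the mean by a fixed positive constant. For all $\nu$ and $k$,

$$\rho_\nu(0^{\ell_k})\ge2^{-k-3}. \tag{8}$$

**Two experiments.** Under $P_\nu$, the rows receive i.i.d. uniform labels from $\{0,\dots,\kappa-2\}$ and are independent given the labels. A row with label $0$ has law $\rho_\nu$. A row with label $r\ge1$ has law $\rho_{\nu_r}$, where $\nu_r$ is i.i.d. Bernoulli$(r/\kappa)$.

Fix $k_0\ge1$. The experiment $P^*_\nu$ modifies $P_\nu$ as follows. For every $k>k_0$, an index is drawn independently and uniformly from $(N_{k-1},N_k]$, and that row is replaced by zeros.

Let $E_t$ be the event that all rows with label $0$ among the first $N_{k_0}$ lie in one block of $\Pi_t$.

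**Lemma 6 (The zero cluster is invisible)** *For every $\nu\in\mathcal S$ and $K>k_0$,*

$$|P^*_\nu(E_{t_K})-P_\nu(E_{t_K})|\le9\cdot4^{-k_0}.$$

**Proof** Write $E=E_{t_K}$. Only the replacements with $k\le K$ affect $E$. We undo them in decreasing order of $k$, and show that undoing the $k$-th changes the probability of $E$ by at most $26\cdot4^{-k}$. Summing over $k>k_0$ then proves the lemma.

Fix $k$ and put $a=N_{k-1}$. Condition throughout on the seed and on the keys, labels and entire contents of the first $a$ rows. Let $P$ be the experiment in which the replacements $k,\dots,K$ have been undone. Under $P$, the rows after the $a$-th are i.i.d. with some law $\mu$. By (8), $p_l:=\mu(0^{\ell_l})\ge2^{-l-3}$.

For $a<i\le N_K$, let $\pi_i$ be the probability of $E$ when row $i$ is replaced by zeros. Put

$$Q_l=\frac1{N_l-a}\sum_{a<i\le N_l}\pi_i,\qquad k\le l\le K.$$

We must bound $|Q_k-P(E)|$.

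For $k\le l\le K$, define a score $g^{(l)}$ on the rows $a<i\le N_l$. A row whose first $\ell_l$ symbols are not all zero scores $0$. For $l=K$, every other row scores $\mathbb I_E$. For $l<K$, every other row scores the conditional probability of $E$, given the history up to $t_l$, when that row is continued by zeros.

This conditional probability is obtained by starting from $(M_{t_l},D_{t_l})$, continuing the other rows beyond the $a$-th by their conditional laws under $\mu$, and adding fresh rows. It thus depends only on $M_{t_l}$, $D_{t_l}$ and the row's key. Since the rows are independent,

$$\pi_i=\mathbb E\,g^{(l)}(i)/p_l,\qquad a<i\le N_l. \tag{9}$$

For $k\le l<K$, apply Theorem 4 to the items $u_s=(\xi_{a+s},X^{a+s})$, with $m=N_l-a$, $T=N_{l+1}-a$ and score $g^{(l+1)}$. On receiving $u_s$, the observer simulates all steps $t\le t_{l+1}$ with $N(t)=a+s$. It can do so because, with common lengths, those snapshots are determined by the set $S_s$. It stores the algorithm's state, and one more bit for $\mathbb I_E$. So we can take $B(s)=b(a+s)+1$.

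By (7), $m\ge N_l/2\ge a$, and hence $B(s)\le b(2s)+1$ for $s\ge m$. Theorem 4 and (9) give

$$|Q_l-Q_{l+1}|\le\psi(N_l/2)/p_{l+1}\le16\cdot4^{-l}.$$

Finally, let $Z$ count the rows in $(a,N_K]$ that begin with $0^{\ell_K}$. This variable is binomial, and (9) gives $Q_K=\mathbb E[\mathbb I_EZ]/\mathbb EZ$. Therefore

$$|Q_K-P(E)|\le\frac{\sqrt{\operatorname{Var}Z}}{\mathbb EZ}\le(N_Kp_K/2)^{-1/2}\le4\cdot4^{-K}.$$

The total is at most $(64/3+4)4^{-k}\le26\cdot4^{-k}$. This bound is uniform in the variables on which we conditioned. ■

**Proof** [of Theorem 5] Suppose that every instance of the stated kind satisfies $\limsup_tP(\mathrm{Err}_t(N))<1/2-\eta$ for every $N$. Choose $k_0$ so large that $N:=N_{k_0}$ satisfies

$$9\cdot4^{-k_0}\le\eta/3,\qquad 2\Big(1-\frac1{2\kappa-2}\Big)^N\le\eta/3.$$

Let $\mathcal E\subset\mathcal S$ consist of the ergodic laws with irrational mean. The mean is a non-constant continuous affine function, so its level sets are closed and nowhere dense. By (F2), $\mathcal E$ is a dense $G_\delta$.

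Take $\nu\in\mathcal E$. Given the labels and the replaced indices, $P^*_\nu$ is almost surely an instance of the stated kind. Its $\kappa$ laws are $\rho_\nu$, the $\kappa-2$ laws $\rho_{\nu_r}$, and the zero law, and these have distinct means. A correct answer on the first $N$ rows implies $E_t$. By Fatou's lemma,

$$\liminf_tP^*_\nu(E_t)\ge\tfrac12+\eta.$$

For fixed $t$, the probability $P^*_\nu(E_t)$ is a polynomial in finitely many cylinder probabilities of $\nu$. Hence the sets

$$\{\nu\in\mathcal S:P^*_\nu(E_t)\ge\tfrac12\text{ for all }t\ge T\},\qquad T\ge t_{k_0},$$

are closed, and they cover $\mathcal E$. By Baire's theorem, one of them contains a non-empty convex relatively open subset of $\mathcal S$. In that subset choose $\nu',\nu''\in\mathcal E$ with different means, and let $\nu=(\nu'+\nu'')/2$. Then $P^*_\nu(E_t)\ge1/2$ for all large $t$. Lemma 6 gives

$$P_\nu(E_{t_K})\ge\tfrac12-\eta/3\quad\text{for all large }K. \tag{10}$$

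On the other hand, $\rho_\nu=(\rho_{\nu'}+\rho_{\nu''})/2$. Under $P_\nu$ we may therefore let each row with label $0$ choose between these two laws by a fair coin. Given the labels and the coins, we again almost surely have an instance of the stated kind. Its $\kappa$ laws are now $\rho_{\nu'}$, $\rho_{\nu''}$ and the laws $\rho_{\nu_r}$.

With probability at least $1-\eta/3$, both $\rho_{\nu'}$ and $\rho_{\nu''}$ occur among the first $N$ rows, and in that case $E_t$ implies an error. By the reverse Fatou lemma,

$$\limsup_tP_\nu(E_t)\le\tfrac12-\eta+\eta/3,$$

which contradicts (10). ■

**Remark 7** *The proof conditions on the first $N_{k_0}$ rows and their keys, and $k_0$ can be arbitrarily large. So the theorem still holds if the algorithm is told the keys of any fixed number of initial rows. This covers batch methods that take the first sequence as their first centre.*

### 4.3 A matching algorithm

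**Theorem 8** *Suppose that $\sum_Nb(N)/N^2=\infty$ and that $b(N)/N^\gamma$ is eventually non-decreasing for some $\gamma>0$. For every $\kappa\ge2$, Algorithm 1 below has memory $b$ and is strongly consistent on every schedule with $N(t+1)\le2N(t)$ for all $t$.*

*Epoch $J$* consists of the steps with $2^J\le N(t)<2^{J+1}$. By the growth condition, no epoch after the initial one is skipped. Define

$$\theta=\Big(8\sum_{r\ge1}r2^{-\gamma r}\Big)^{-1},\qquad q_j=\min\{\lfloor\theta b(2^j)\rfloor,\,2^j\}.$$

Choose $j_0$ so that $b(N)/N^\gamma$ is non-decreasing for $N\ge2^{j_0}$, and so that $b(2^j)\ge2$ and $q_j\ge1$ for $j\ge j_0$. The numbers $q_j$ are bounded below by a growing geometric sequence. Grouping (1) into dyadic blocks shows that $\sum_jq_j2^{-j}=\infty$.

Regard $[0,1)$ as a circle, and call a dyadic interval a *cell*. Starting at $0$, lay arcs $I_{j_0},I_{j_0+1},\dots$ end to end, where $I_j$ consists of $q_j$ cells of length $2^{-j-5}$. Their total length is infinite, so every point lies in infinitely many of them.

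The algorithm shrinks each arc around the keys it contains, fast enough that only finitely many later keys ever enter it.

**Algorithm 1** (step $t$, in epoch $J$)

1. If $t$ is the first step of the epoch, update the marked regions.
   - For $j_0\le j<J$, split each cell of $W_j$ into four and keep the parts that contain a current key. If more than $q_j$ parts remain, *discard* the region by setting $W_j=\varnothing$. At $t=1$ these regions are simply set to $\varnothing$.
   - If $J\ge j_0$, set $W_J=I_J$.
2. For $j_0\le j\le J$, let $R_j$ be the set of current rows with keys in $W_{j_0}\cup\dots\cup W_j$.
3. For each $j$ with $|R_j|\ge\kappa$, choose $\kappa$ centres in $R_j$. Start with the smallest key, and repeatedly add an unchosen row farthest in $\hat d$ from the centres already chosen. Give $j$ the score $2^{-j}$ times the smallest $\hat d$-distance between its centres.
4. Assign every row to its nearest centre for the highest-scoring $j$. If no $j$ has a score, output one cluster. Break ties by any fixed rule.

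**Proof** [of Theorem 8] The memory bound is verified in Section 5. We first show that, almost surely, every $R_j$ is eventually a fixed finite set, and that these limiting sets cover all rows.

Fix $j\ge j_0$, not smaller than the initial epoch. Let $W_{j,J}$ be the value of $W_j$ during epoch $J\ge j$. These sets decrease with $J$, and $W_{j,J}$ has measure at most $q_j2^{-(2J-j+5)}$.

For a row $i$, let $J(i)$ be the least $J\ge j$ such that the row is present at the first step of epoch $J+1$. Call the row a *hit* if $\xi_i\in W_{j,J(i)}$. This region is determined by $\xi_1,\dots,\xi_{i-1}$, and fewer than $2^{J+2}$ rows have $J(i)=J$. Hence the conditional probabilities of a hit, given the earlier keys, have deterministic upper bounds whose sum is at most

$$\sum_{J\ge j}2^{J+2}q_j2^{-(2J-j+5)}=q_j/4.$$

The number $H_j$ of hits therefore satisfies $\mathbb Ee^{H_j}\le e^{(e-1)q_j/4}\le e^{q_j/2}$. In particular $H_j$ is almost surely finite, and

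$$P(H_j>q_j)\le e^{-q_j/2}.$$

Every current row with its key in $W_j$ is a hit, and every part kept in step 1 contains the key of a hit. So $W_j$ is discarded only if $H_j>q_j$. By the Borel–Cantelli lemma, only finitely many regions are discarded.

If $W_j$ is never discarded, a row whose key is in it stays in it. Its set of rows is then non-decreasing and bounded in size, hence eventually constant. A discarded region stays empty. Finally, each key lies in infinitely many arcs, so it lies in one that is opened after the row's arrival and never discarded. This proves both claims.

Now work on the probability-one event on which these claims hold and (F1) holds for all pairs of rows. Let $\delta>0$ be the smallest distance between two of the $\kappa$ laws. For some $j^*$, the limiting set $R_{j^*}$ meets every cluster.

Eventually, distances in $R_{j^*}$ are below $\delta/2$ within clusters and above $\delta/2$ between clusters. Step 3 then chooses one centre from each cluster, and $j^*$ has score at least $s^*=2^{-j^*}\delta/2$.

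Since $\hat d\le2$, only the finitely many $j$ with $2^{1-j}\ge s^*$ can win from then on. Their centres eventually come from one fixed finite set of rows. Within that set, any choice containing two rows of the same law has a score tending to zero. So eventually the winning centres represent all $\kappa$ clusters. By (F1), each fixed row is eventually assigned to the centre with its own law. ■

**Corollary 9** *Let $\kappa\ge2$, and fix a schedule with common lengths and $N(t+1)\le2N(t)$. Let $b$ be non-decreasing, with $b(N)/N^\gamma$ eventually non-decreasing for some $\gamma>0$. The following are equivalent:*

1. *there is a weakly consistent algorithm with memory $b$;*
2. *there is a strongly consistent algorithm with memory $b$;*
3. *$\sum_Nb(N)/N^2=\infty$.*

*In particular, if $b(N)=N/(\log N)^a$ for large $N$, consistency is possible exactly when $a\le1$.*

## 5. Computational considerations

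**Memory.** The arcs are deterministic and need not be stored. Each subdivision of $W_j$ is described by four bits per cell, padded to $4q_j$ bits. A string of zeros describes an empty region. One more bit records the parity of the epoch, which lets the algorithm recognize the start of the next one.

Nothing is stored before epoch $j_0$. In epoch $J\ge j_0$, the number of bits is at most

$$1+4\sum_{j=j_0}^{J}q_j(J-j)\le1+4\theta\,b(2^J)\sum_{r\ge1}r2^{-\gamma r}=1+\tfrac12b(2^J)\le b(N(t)).$$

This completes the proof of Theorem 8. For comparison, writing down the full arrival order takes $\log_2N!\sim N\log_2N$ bits.

**Time.** There are $O(\log N)$ reference sets, and each needs at most $\kappa N$ evaluations of $\hat d$. A step therefore uses $O(\kappa N\log N)$ evaluations.

## 6. Discussion

Once the arrival order is hidden, knowing the number of clusters is no longer enough for consistency, and the series (1) measures how much memory restores it. We close with the role of each assumption.

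**Lengths can reveal the order.** Some condition on the schedule is necessary in Theorem 5. In the online experiment of Khaleghi et al. (2016), older sequences are always strictly longer. On that schedule a batch algorithm can sort by length and then run their online rule. Their assertion about batch algorithms is thus true in the worst case over schedules, but false for some individual schedules.

**A rare cluster is needed.** Suppose that lengths are common and every cluster has positive lower frequency. Then $\kappa$-medoids, which minimizes the average $\hat d$-distance to the nearest of $\kappa$ chosen rows, is weakly consistent without memory.

Indeed, by (F1) and bounded convergence, the average distance from the rows to their own laws tends to zero in mean. Taking one fixed row from each cluster shows that the optimal cost tends to zero in probability. Positive frequencies then force a medoid to be near each law, which gives the correct assignment of any fixed row with probability tending to one.

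In the instances of Theorem 5, at most one cluster needs to have zero frequency. We do not know the trade-off between memory and a prescribed sublinear lower bound on cluster sizes.

**Irregular budgets and fast arrivals.** The lower bound allows any growth of $N(t)$ and any non-decreasing $b$. The algorithm needs its two additional conditions because a marked key must be stored with increasing precision as the population grows. The exact criterion without these conditions remains open, as does the best error constant in Theorem 5.
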